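# Wasserstein Barycenters on Networks Are Undecidable in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wasserstein barycenter minimizes the total transport cost to a family of given distributions. In the network version of the problem, known as *Wasserstein propagation*, several unknown distributions are joined to one another and to the given ones by the edges of a weighted graph. The problem is convex. With one unknown in fixed dimension, it has a finitely supported optimum and can be solved to high precision in polynomial time.

We prove that the network version is undecidable. This holds in the plane, on a fixed graph, with finitely supported rational input, and for both the Euclidean and the squared Euclidean cost. Some instances have no discrete optimal solution at all. For the Euclidean cost we also show that a $(1+\varepsilon)$-approximation takes time polynomial in the input size and $1/\varepsilon$, whereas time polynomial in the input size and $\log(1/\varepsilon)$ would imply P = PSPACE.

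## 1 Introduction

Optimal transport provides a way to average distributions that respects their geometry. Often one needs many such averages, each depending on the others. Distributions may be known at some vertices of a graph and wanted at the rest [18], or prescribed on the boundary of a domain and wanted inside it [13]. One then minimizes the total transport cost over the edges, so that each unknown is a barycenter of its neighbors.

Algorithms for a single barycenter start by reducing an infinite search space to a finite one. Agarwal, Raghvendra, Shirzadian, and Yao [1] find a small candidate support that suffices for a $(1+\varepsilon)$-approximation, and they ask how efficiently exact barycenters can be computed in fixed dimension. We study the corresponding questions for networks. Approximate candidate supports still exist, but no algorithm, however slow, solves the exact problem.

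**1.1 Problem statement.** An *instance* consists of a graph $G=(V,E)$, positive rational weights $w_{uv}$, and a set of *pinned* vertices. Each pinned vertex $u$ has a probability distribution $\mu_u$ with finite support in $\mathbb Q^d$ and rational masses. A *solution* assigns a probability measure $\mu_u$ on $\mathbb R^d$, with finite $p$th moment, to every other (*free*) vertex. Its cost is
$$\Gamma(\boldsymbol\mu)=\sum_{uv\in E}w_{uv}\,W_p(\mu_u,\mu_v)^p,\qquad W_p(\mu,\nu)^p=\min_{a\sim\mu,\ b\sim\nu}\mathbb E\|a-b\|^p,$$
where the minimum is over couplings and the norm is Euclidean. The barycenter problem is the case of a star with pinned leaves.

Projecting onto the convex hull of the pinned atoms does not increase the cost. By compactness, the minimum cost $\mathrm{opt}$ is therefore attained inside this hull. A solution is *discrete* if each $\mu_u$ is concentrated on a countable set. We often *glue* couplings: couplings on the edges of a tree that agree at shared vertices extend to one joint law.

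**1.2 Related work.** A barycenter of finitely supported distributions can be taken finitely supported [4]. Computing it is NP-hard in high dimension [3]. In fixed dimension it can be computed to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, and exactly for $p=2$ [2]; see also [22]. For $p=1$, the algorithm of [1] achieves relative error $\varepsilon$ in time near-linear in the number of points times the number of distributions.

Solomon et al. [18] introduced Wasserstein propagation and solved it on the line using quantile functions. Lavenant [13] developed the continuous theory for $p=2$, and Vogt and Lellmann [19] use a version with $p=1$ in imaging. If the free vertices induce a forest, gluing turns the problem into a finite multimarginal transport problem (cf. [11]). If all supports are prescribed, it is a finite linear program of the kind used for metric labeling [9]. We know of no earlier undecidability result for the problem.

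The closest negative results concern translation-invariant measures on $\mathbb Z^2$, for which marginal and ground-state problems inherit undecidability from tilings [16, 21]. Those problems contain an infinite lattice and allow arbitrary local interactions. Here the graph is finite and the only interaction is Euclidean distance.

We borrow several ideas. Storing stacks in planar coordinates is due to Moore [15]. Our analysis for $p=2$ uses potentials as in Mather theory [7], in the strongly pinned regime of Aubry and Abramovici [5]. Hiding a computation from local marginals by secret sharing appears in [8, 12]. The equations of Section 2.2 are instances of joint mixability [20].

**1.3 Summary of results.** Our main result is proved in Section 2 for $p=1$ and in Section 3 for $p=2$.

THEOREM 1.1. *For each $p\in\{1,2\}$ there is a fixed graph $G_p$ such that the following problem is undecidable: given an instance on $G_p$ with $d=2$ and a rational number $q$, decide whether $\mathrm{opt}\le q$. The problem is complete for the co-recursively enumerable (co-r.e.) sets.*

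Since the problem is decidable on the line and on forests, both the second dimension and the cycles are necessary. The finite-support theorem for barycenters also fails.

THEOREM 1.2. *For each $p\in\{1,2\}$, some instance with $d=2$ has no discrete optimal solution. For $p=1$ and $d=2$, even among instances that have a finitely supported optimal solution, the number of atoms needed has no computable bound.*

For the cost studied in [1], we also determine what kind of approximation is possible (Sections 2.4 and 4).

THEOREM 1.3. *Let $p=1$. For fixed $d$, a finitely supported solution of cost at most $(1+\varepsilon)\mathrm{opt}$ can be computed in time polynomial in the input length and $1/\varepsilon$. If $\varepsilon$ is given in binary, estimating $\mathrm{opt}$ within a factor $1+\varepsilon$ is PSPACE-hard, already on $G_1$ with $d=2$.*

Both reductions start from a *tile set* $\mathcal T$, a finite set of unit squares with colored sides. A tiling places translates of these squares on the grid so that touching sides have equal colors. We use the following facts.

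- **(T1)** Deciding whether $\mathcal T$ tiles the plane is co-r.e.-complete. Some tile sets tile the plane but have no doubly periodic tiling [6].
- **(T2)** The problem remains co-r.e.-complete for *deterministic* tile sets, in which the colors of any two adjacent sides determine the tile [14].
- **(T3)** The existence of a doubly periodic tiling is undecidable [10].
- **(T4)** If $\mathcal T$ tiles arbitrarily large squares, then it has a translation-invariant random tiling of the plane. This follows from compactness and averaging.

From $\mathcal T$ we build an instance with an explicit rational lower bound $q$ on its cost. The bound is attained exactly when one of the free measures encodes a random tiling in the digits of its points.

## 2 Networks under the Euclidean Cost

In this section $p=1$ and $d=2$. We first show that a network can enforce linear equations between probability laws on the real line. We then write a system of a constant number of such equations that describes tilings.

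**2.1 Properties of an optimal solution.** Give each vertex a *base point* $P_u\in\mathbb Q^2$, with adjacent base points distinct. The *force* of the edge $uv$ at $u$ is
$$F_{uv}=w_{uv}\frac{P_v-P_u}{\|P_v-P_u\|}=-F_{vu}.$$
The instance is *balanced* if all forces are rational and $\sum_vF_{uv}=0$ at every free vertex $u$.

For $a\sim\mu_u$, call $\xi=a-P_u$ the *displacement* and $T_{uv}=F_{uv}\times\xi$ the *torque*, where $F\times\xi=F_1\xi_2-F_2\xi_1$. The torques at a free vertex sum to zero pointwise. An edge is *tight* if $T_{uv}$ and $-T_{vu}$ have the same law. Let $m_u$ be the mean of $\mu_u$.

LEMMA 2.1. *In a balanced instance, every solution has cost at least*
$$q=-\sum_{u\text{ pinned}}\ \sum_v\langle F_{uv},m_u\rangle .$$
*If the cost equals $q$, all edges are tight. Conversely, if all edges are tight and all displacements are at most half the length of the shortest edge, the cost equals $q$.*

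*Proof.* Every coupling $(a,b)$ of $\mu_u$ and $\mu_v$ satisfies
$$w_{uv}\,\mathbb E\|b-a\|\ \ge\ \langle F_{uv},m_v-m_u\rangle, \tag{2.1}$$
with equality exactly when $b-a$ is almost surely a nonnegative multiple of $F_{uv}$. When we sum over the edges, the means at free vertices cancel, leaving $q$.

Since $F_{uv}$ is parallel to $P_v-P_u$, we have $T_{uv}+T_{vu}=F_{uv}\times(a-b)$. Thus equality in (2.1) implies tightness. Conversely, a tight edge has a coupling with $T_{uv}=-T_{vu}$, by gluing. Then $b-a$ is parallel to $F_{uv}$, and the bound on the displacements gives it the correct sign. ∎

**2.2 Equations between laws.** For laws $Z_1,Z_2,Z_3$ on $\mathbb R$, write
$$c_1Z_1+c_2Z_2+c_3Z_3\doteq0$$
if some coupling makes the sum vanish almost surely. Two occurrences of one law stand for separate random variables.

A *system* is a finite list of such equations in which every $|c_j|$ is a positive perfect square. Some of its laws are known, with finite rational support and rational masses. The rest are unknown. All laws must be symmetric about zero, so the signs of the coefficients do not matter.

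LEMMA 2.2. *Given a system and an integer $R$ bounding the known atoms, one can construct in polynomial time a balanced instance with the following properties.*

*(i) If the system has a solution supported in $[-R,R]$, then $\mathrm{opt}=q$.*

*(ii) Every solution of cost $q$ yields a solution of the system, in which each unknown is the law of the vertical displacement at some vertex.*

*The graph depends only on which laws are known and where each law occurs. The weights, their reciprocals, and the coordinates are polynomially bounded in $R$, the coefficients, and the number of equations.*

*Proof.* Take all coefficients positive.

*Bends.* A *bend* is a free vertex with two edges of nonparallel forces $F,F'$, and a third edge of force $-(F+F')$. The third edge leads to a vertex pinned to the point mass at its own base point. It is tight exactly when $(F+F')\times\xi=0$ almost surely, that is, when the other two torques are opposite. Any such pair of torques is produced by a unique $\xi$. Hence a path of bends, which we call a *wire*, can be made tight exactly when the torque at one end has the law of minus the torque at the other end.

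We must keep the weights rational. Let $\varphi(t)=(t^2-1)/(2t)$ for integers $t>1$. A right-angle bend with $\|F'\|/\|F\|=\varphi(t)^{\pm1}$ has rational $\|F+F'\|/\|F\|$. Moreover,
$$\varphi(2t-1)\,\varphi(2t)\,\varphi(2t+1)/\varphi(t)=2t^2 .$$
Use this identity with $t=2m$, and its reciprocal with $t=2$. We obtain an axis-parallel wire with eight bends whose end edges are horizontal and have weight ratio $m^2$, for any integer $m\ge1$. The signed lengths of its seven inner edges are arbitrary nonzero numbers. So the wire can join any two base points, leaving each in a prescribed horizontal direction.

*Equations.* For each equation, create a free vertex with forces $(1,0)$, $(0,\frac43)$, and $(-1,-\frac43)$. Its torques sum to zero, and every triple with sum zero arises from a unique displacement. Attach to each of the last two edges a bend whose forces form a $3:4:5$ triangle, so that all three branches continue horizontally with weight $1$.

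*Laws.* For each law $Z$, create a vertex whose vertical displacement represents $Z$. If $Z$ is known, pin this vertex, with zero horizontal displacement. For each occurrence $cZ$, run a wire that leaves the vertex with force $(c,0)$ and ends in the corresponding branch of the equation. Its initial torque is $cZ$.

If $Z$ is unknown, let $S$ be the sum of its coefficients. Balance its vertex by a wire from the vertex to itself, with force $(-S/2,0)$ at both ends. This wire can be made tight exactly when $Z$ is symmetric.

Thus the laws for which all edges can be made tight are precisely the solutions of the system. A solution in $[-R,R]$ requires only polynomially bounded displacements. Dilate the base points until every edge is longer than twice this bound; the forces do not change. Lemma 2.1 now gives both claims. ∎

**2.3 Encoding a tile set.** Number the tiles and the colors of $\mathcal T$ by integers in $\{1,\dots,k\}$. Let $s(\tau)$ and $n(\tau)$ be the south and north colors of a tile $\tau$. Set
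$$K=16k^2,\quad Q=K^4,\quad\Delta=Q^2,\quad\eta=\frac1{2\Delta},\qquad [\tau]=s(\tau)+K\tau+K^2n(\tau).$$
Expansions in base $Q$ are unique in the following sense. If two integer sequences bounded by $Q/4$ in absolute value first differ at index $j$, then
$$\Big|\sum_{i\ge1}z_iQ^{-i}-\sum_{i\ge1}z'_iQ^{-i}\Big|\ge Q^{-j}/3. \tag{2.2}$$

**Digits.** We do not know how often each tile occurs, so we need to restrict the support of a law without fixing its masses. For $S\subseteq\{1,\dots,\Delta\}$, put $\bar S=S\cup(-S)\cup\{0\}$. Let $U_M$ be the uniform law on $\{\pm Mj,\ \pm(M+1)j: j\in S\}$, or the point mass at zero if $S$ is empty. A *digit over $S$* is an unknown $X$ subject to the two equations
$$X\doteq U_M-U_M,\qquad M\in\{3\Delta,\ 10\Delta^2\}.$$

The first equation gives $|X|\le8\Delta^2$. The second gives $X\in\bar S$ or $|X|\ge9\Delta^2$. Hence $X\in\bar S$. Conversely, every symmetric law on $\bar S$ with $\Pr[X\ne0]\le\eta$ satisfies both equations. To see this, exchange mass $\Pr[X=j]\le1/(4\Delta)$ between $Mj$ and $(M+1)j$ for each $j\in S$, and leave the remaining mass in place.

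**Streams.** A *stream over $S$* is an unknown $Z$ subject to $QZ\doteq X+Z$, where $X$ is a new digit over $S$. Let
$$\mathcal C=\Big\{\sum_{i\ge1}z_iQ^{-i}:z_i\in\bar S\Big\}.$$
The equation implies $\Pr[\mathrm{dist}(Z,\mathcal C)>t]\le\Pr[\mathrm{dist}(Z,\mathcal C)>Qt]$ for all $t>0$. Iterating shows that $Z\in\mathcal C$ almost surely. By (2.2), the equation then says that the digit sequence $z_1,z_2,\dots$ of $Z$ is stationary and that $z_1$ has law $X$.

**The system.** We use the following laws:

- a stream $Z$ over $\{[\tau]:\tau\in\mathcal T\}$, with digit $X$;
- a stream $A$ over $\{1,\dots,k\}$, and streams $A',A''$ over $\{1,\dots,2Kk\}$;
- a digit $X'$ over the numbers $Q[\tau]+[\tau']$ for which $\tau'$ fits immediately east of $\tau$;
- a digit $X''$ over $\{[\tau]+1:\tau\in\mathcal T\}$;
- the known law $\sigma$, with mass $\eta/2$ at each of $\pm1$ and the rest at $0$.

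We add four equations:
$$\text{(E1)}\ \ Q^2Z\doteq X'+Z,\qquad \text{(E2)}\ \ Z\doteq A+KA',$$
$$\text{(E3)}\ \ Z\doteq A''+K^2A,\qquad \text{(E4)}\ \ X''\doteq X+\sigma .$$

LEMMA 2.3. *The system has a solution if and only if $\mathcal T$ tiles the plane. In that case it has one supported in $[-20\Delta^3,20\Delta^3]$.*

*Proof.* Let $\tau_1,\tau_2,\dots$ be a half-row of a translation-invariant random tiling, and draw $\sigma$ independently. Put
$$Z=\sigma\sum_i[\tau_i]Q^{-i},\qquad A=\sigma\sum_is(\tau_i)Q^{-i}.$$
Give $A'$ the digits $\sigma(\tau_i+Kn(\tau_i))$ and $A''$ the digits $\sigma(s(\tau_i)+K\tau_i)$. Put $X'=\sigma(Q[\tau_1]+[\tau_2])$ and $X''=\sigma([\tau_1]+1)$. Horizontal invariance gives the stream equations and (E1). Vertical invariance gives (E3), because the north and south color sequences have the same law. Equations (E2) and (E4) hold pointwise.

Conversely, consider a solution, and let $z_i$ be the digits of $Z$. By (E1) and (2.2), the pair $(z_1,z_2)$ is either $(0,0)$ or $\pm([\tau],[\tau'])$ for two matching tiles. By stationarity, $Z$ is either zero or, up to sign, the code of a legal half-row. The latter has probability at least $\eta$ by (E4), since $X''\ne\pm1$.

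By (2.2), equations (E2) and (E3) hold digit by digit. Reducing modulo $K$ in (E2) shows that the digits of $A$ are the signed south colors. Rounding to the nearest multiple of $K^2$ in (E3) shows that they are the signed north colors. Conditioned on $Z\ne0$, we therefore have a random legal half-row whose north and south color sequences have the same law. Gluing gives a stationary Markov chain of half-rows, each fitting on the preceding one. This tiles a quadrant, and (T4) applies. ∎

The pattern of the system does not depend on $\mathcal T$. Lemmas 2.2 and 2.3, with (T1), prove the hardness in Theorem 1.1 for $p=1$.

*Proof of Theorem 1.2 for $p=1$.* Suppose a solution of cost $q$ is discrete. Every atom of a stationary law on sequences is periodic, so all half-rows in the proof above are periodic. A stationary Markov chain on a countable set returns to its initial state. Hence $\mathcal T$ has a doubly periodic tiling, and (T1) gives the first assertion.

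If $Z$ has at most $s$ atoms, this argument gives a tiling with period $s!$ in both directions. Conversely, a doubly periodic tiling gives a finitely supported solution of cost $q$. A computable bound on $s$ would therefore contradict (T3). ∎

**2.4 Hardness of high precision.** The reduction has a quantitative form. Assume $k,L\ge2$.

LEMMA 2.4. *If $\mathcal T$ does not tile a rectangle of width $L$ and height $H$, then $\mathrm{opt}\ge q+k^{-O(L)}H^{-2}$.*

*Proof.* Let $C$ denote a quantity $k^{O(1)}$ that may change from line to line. Take an optimal solution inside the convex hull of the pinned atoms, and write its cost as $q+\delta^2$.

For a unit vector $e$ and any $v\neq0$, we have $\|v\|-\langle e,v\rangle\ge(e\times v)^2/(2\|v\|)$. Applying this to the slack in (2.1) shows that the laws of $T_{uv}$ and $-T_{vu}$ are within $W_1$-distance $C\delta$ on every edge. The graph has constant size. Following the wires and gluing, we find that each equation has a coupling under which its two sides differ by at most $C\delta$ in expected absolute value.

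In particular, a digit over $S$ is within expected distance $C\delta$ of each of two sets of integers whose intersection is $\bar S$. Since it is bounded by $C$, it is within expected distance $C\delta$ of $\bar S$. For a stream,
$$Q\,\mathbb E\,\mathrm{dist}(Z,\mathcal C)\le\mathbb E\,\mathrm{dist}(Z,\mathcal C)+C\delta .$$
We may thus round all digits and streams to their intended sets, keeping all errors at most $C\delta$. By (2.2) and Markov's inequality, (E4) holds, and (E1)–(E3) and the stream equations hold in their first $L$ digits, each with failure probability at most $\gamma=C\delta Q^L$.

Now repeat the proof of Lemma 2.3. The law of $(z_i,z_{i+1})$ is within total variation distance $(i-1)\gamma$ of that of $(z_1,z_2)$, for $i<L$. So $(z_1,\dots,z_L)$ is zero or a signed legal row, except with probability $L^2\gamma$. We have $z_1\ne0$ with probability at least $\eta-2\gamma$. The laws of its north and south words are within total variation distance $2\gamma$.

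Gluing $H$ rows therefore tiles the rectangle with probability at least $\eta-2\gamma-H(L^2+2)\gamma$. This number must be nonpositive, which gives the bound on $\delta$. ∎

We apply the lemma to the usual simulation of a Turing machine by tiles [17]. Consider a deterministic machine that, on a given input, uses $n$ cells and reaches its final state in fewer than $2^n$ steps. It then stays in that state. Deciding acceptance is PSPACE-hard when $n$ is given in unary.

Let each tile record its column modulo $n$, which divides the plane into independent corridors. Each row of a corridor holds a configuration and an $n$-bit counter, incremented modulo $2^n$ from one row to the next. When the counter is zero, the configuration must be the initial one. Otherwise it must be the successor of the one below. No tile contains the rejecting state. Carries, the zero test, and head moves are passed through the east and west colors, so polynomially many tiles suffice.

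If the machine accepts, these tiles tile the plane. If it rejects, they do not tile a $2n\times2^{n+1}$ rectangle, which would contain a complete run. By Lemma 2.4 and $q\le k^{O(1)}$, relative error $2^{-\mathrm{poly}(n,\log k)}$ distinguishes the two cases. This proves the hardness in Theorem 1.3.

## 3 Networks under the Squared Euclidean Cost

**3.1 High-level overview.** Let $p=2$ and $d=2$. The cost is now strictly convex, so mass can no longer slide freely along an edge as in Lemma 2.1. We instead force each edge to apply a piecewise affine map that expands one coordinate and contracts the other. A point then holds two stacks of digits, and a cycle of the graph runs a program on them (Sections 3.2–3.4).

A pinned distribution prescribes the exact frequency of every state of the program. Since tile frequencies are unknown, the program must check a tiling without revealing them. We arrange this in Sections 3.5 and 3.6.

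**3.2 Stack programs.** Let $[D]=\{1,\dots,D\}$. A *configuration* consists of an input stack and an output stack, each an infinite sequence over $[D]$.

A *program* has finite register sets $R_0,\dots,R_n$ with $|R_0|=|R_n|=1$, and a rational law $\rho_t$ of full support on each $R_t$. Instruction $t$ has one of two forms.

- A *read* is given by an injection $R_t\to R_{t-1}\times[D]$. With register value $c$, it pops a digit $j$ from the input stack and moves to the preimage of $(c,j)$. If there is no preimage, the program *crashes*.
- A *write* is given by an injection $R_{t-1}\to R_t\times[D]$. If the register value has image $(c,j)$, it moves to $c$ and pushes $j$ on the output stack.

The numbers of reads and writes are equal and positive. A law $\nu$ on configurations is *invariant* for the program if, starting from $\nu$, it almost surely does not crash, its register has law $\rho_t$ after each instruction $t$, and the final configuration has law $\nu$.

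LEMMA 3.1. *Given finitely many programs, one can compute an instance and a rational $q\le\mathrm{opt}$ such that $\mathrm{opt}=q$ if and only if the programs have a common invariant law. A discrete solution of cost $q$ gives a discrete invariant law. The graph depends only on the lengths of the programs.*

**3.3 Network construction.** The free vertices form one directed cycle for each program. The cycles share a single vertex, the *hub*. Each instruction has one arc, and there are six *move* arcs before each instruction and after the last one. Every free vertex also has its own pinned neighbor.

**Sites.** The *labels* of a free vertex are the register values at that point of the program, numbered from $1$. Each label $i$ receives a distinct *site* $p_i\in\mathbb Z^2$. The hub has one site, the origin. On each arc, the labels at both ends are grouped into *classes*. A class $c$ has an *anchor* $P_c$ at the tail and an anchor $P'_c$ at the head.

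- On a read arc, $P_c=P'_c=10D(c,c)$. Class $c$ contains the tail label $c$, with site $P_c$, and the head labels $(c,j)$, with sites $P'_c+(j,0)$.
- On a write arc, the anchors are the same. Class $c$ contains the tail labels $(c,j)$, with sites $P_c+(0,j)$, and the head label $c$, with site $P'_c$.
- On a move arc, each label forms its own class, and its two sites are the anchors.

We require every move to be *stable*: the identity must be the unique cheapest matching between its tail sites and its head sites.

Six stable moves suffice to connect the placements above. If the $x_i$ are distinct, then $(x_i,y_i)\mapsto(\Lambda x_i,y'_i)$ is stable for any $y'_i$ and all large $\Lambda$, by the rearrangement inequality. The same holds with the coordinates exchanged. Every placement above has distinct first coordinates or distinct second coordinates, so one of the chains
$$(x_i,y_i)\mapsto(\Lambda x_i,i)\mapsto(0,\Lambda''i),\qquad (x_i,y_i)\mapsto(i,\Lambda y_i)\mapsto(\Lambda'i,i)\mapsto(0,\Lambda''i)$$
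is stable for $1\ll\Lambda\ll\Lambda'\ll\Lambda''$. Stable moves can be reversed, and identity moves supply any padding.

By duality for the assignment problem, each move arc has rational numbers $\kappa_c$ such that
$$h_{cc'}:=\|P_c-P'_{c'}\|^2-\|P_c-P'_c\|^2-\kappa_c+\kappa_{c'}>0\qquad(c\ne c').$$
On read and write arcs we set $\kappa_c=0$ and define $h_{cc'}$ by the same formula.

**Scales and weights.** Let $\ell$ be the length of the longest cycle. Let $B>2D$ be a large integer, chosen later, and put $Q=B^{2\ell}$. Each arc $e$ receives a matrix $M_e=\mathrm{diag}(\lambda_e,1/\lambda'_e)$, where $\lambda_e$ and $\lambda'_e$ are positive powers of $B$. On a cycle with $k$ reads, choose them so that:

1. the product of the $\lambda_e$ from the hub through the $m$th read is $Q^{m-1/2}$;
2. the product of the $\lambda'_e$ from the $m$th last write, inclusive, to the hub is $Q^{m-1/2}$;
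3. both products over the whole cycle equal $Q^k$.

This is possible because each condition distributes a factor $B^\ell$ or $B^{2\ell}$ over a nonempty group of at most $\ell$ arcs.

Choose positive rational weights such that, for consecutive arcs $e,f$ of a cycle,
$$w_f\,(\lambda_f\lambda'_f-1)/\lambda'_f=w_e\,(\lambda_e\lambda'_e-1)/\lambda_e .$$
By condition 3, these equations are consistent around the cycle. They say that $w_eM_e^{-1}+w_fM_f$ is a scalar matrix. Write $M_{e,u}=M_e$ if $u$ is the tail of $e$, and $M_{e,u}=M_e^{-1}$ if it is the head. At every free vertex, including the hub, we obtain
$$\sum_{e\ni u}w_eM_{e,u}=\Omega_uI,\qquad \Omega_u\ge\frac B2\sum_{e\ni u}w_e. \tag{3.1}$$
The sums are over arcs, and the inequality follows by taking traces. Give the edge from $u$ to its pinned neighbor the weight $w_u=\Omega_u-\sum_{e\ni u}w_e$.

**Potentials and pinned atoms.** Fix an arc with matrix $M$. Consider a point $a$ at its tail with a label in class $c$, and a point $b$ at its head with a label in class $c'$. Put $\alpha=a-P_c$ and $\beta=b-P'_{c'}$. Define the tail and head *potentials*
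$$\Phi=\|P_c-P'_c\|^2+\kappa_c+2\langle P_c-P'_c,\alpha\rangle+\alpha^{\mathsf T}(I-M)\alpha,$$
$$\Psi=-\kappa_{c'}-2\langle P_{c'}-P'_{c'},\beta\rangle+\beta^{\mathsf T}(I-M^{-1})\beta .$$
Expanding the square gives the *slack*
$$\|a-b\|^2-\Phi-\Psi=h_{cc'}+2\langle P'_c-P'_{c'},\alpha\rangle+2\langle P_{c'}-P_c,\beta\rangle+(\beta-M\alpha)^{\mathsf T}M^{-1}(\beta-M\alpha). \tag{3.2}$$

Now fix a free vertex $u$ and a label $i$, and write a point as $a=p_i+\xi$. The potential of an incident arc $e$ has the form
$$\xi^{\mathsf T}(I-M_{e,u})\xi+2\langle l_{e,i},\xi\rangle+\text{constant}.$$
The vectors $l_{e,i}$ are bounded independently of $B$. Indeed, a tail site differs from its anchor only vertically, where $M_e$ contracts. A head site differs from its anchor only horizontally, where $M_e^{-1}$ contracts.

Give the pinned neighbor of $u$ an atom at
$$z_i=p_i+\frac1{w_u}\sum_{e\ni u}w_el_{e,i},$$
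with mass equal to the prescribed register probability $\rho_u(i)$. By (3.1), $\|z_i-p_i\|=O(1/B)$. By (3.1) and the choice of $z_i$, the quadratic and linear terms in $\xi$ cancel in
$$w_u\|a-z_i\|^2+\sum_{e\ni u}w_e\cdot(\text{potential of }e\text{ at }a)=:\gamma_{u,i}. \tag{3.3}$$
So $\gamma_{u,i}$ is a rational constant. Set $q=\sum_{u,i}\rho_u(i)\gamma_{u,i}$.

**3.4 Analysis.** We now prove Lemma 3.1.

There is a computable $\theta\in(0,1/3)$, independent of $B$, such that the slack (3.2) is positive whenever $c\ne c'$ and both points are within $\theta$ of their sites. On a move arc, this follows from $h_{cc'}>0$. On a read or write arc, put $r=\|P_c-P_{c'}\|\ge10D$; the slack is then at least $r^2-2r(D+1)>0$. When $c=c'$, the slack is nonnegative and vanishes exactly when $\beta=M\alpha$.

*Optimal solutions stay near the sites.* Take an optimal solution inside the convex hull of the pinned atoms, together with optimal couplings. At a free vertex $u$, glue the incident couplings to obtain a point $a$, a pinned atom $z_i$, and neighboring points $b_e$. Put
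$$\bar a=\Big(w_uz_i+\sum_ew_eb_e\Big)\Big/\Omega_u.$$
Replacing $\mu_u$ by the law of $\bar a$ saves at least $\Omega_u\mathbb E\|a-\bar a\|^2$. Hence $a=\bar a$ almost surely. The hull has diameter bounded independently of $B$, so (3.1) gives $\|a-p_i\|=O(1/B)$ with a computable constant.

Choose $B$ so that both this distance and $\|z_i-p_i\|$ are below $\theta$. Then the atoms $z_i$ are distinct, and the label $i$ is a function of $a$ with law $\rho_u$. Summing (3.2) and (3.3) gives
$$\mathrm{opt}=q+\sum_ew_e\,\mathbb E[\text{slack of }e]\ \ge\ q. \tag{3.4}$$

*Zero slack is a run of the program.* If the slack vanishes along a cycle, the classes agree on every arc, so the labels follow the instructions. The offset $\xi$ from the current site becomes

- $M\xi$ after a move,
- $M\xi-(j,0)$ after reading $j$,
- $M(\xi+(0,j))$ after writing $j$.

Let $j_1,\dots,j_k$ be the digits read and $o_k,\dots,o_1$ the digits written, in this order. By conditions 1–3, the initial and final points at the hub satisfy
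$$\xi_1^{\rm start}=\sum_{m=1}^kj_mQ^{1/2-m}+Q^{-k}\xi_1^{\rm end},\qquad \xi_2^{\rm end}=\sum_{m=1}^ko_mQ^{1/2-m}+Q^{-k}\xi_2^{\rm start}. \tag{3.5}$$

Encode a stack $(j_m)$ by the number $\sum_mj_mQ^{1/2-m}$, and let $\mathcal C$ be the set of these codes. The encoding is injective because $Q>2D$. It identifies configurations with points of $\mathcal C^2$, and (3.5) describes exactly the action of the program on them.

Suppose $\mathrm{opt}=q$. Open a cycle at the hub and glue its couplings along the resulting path. By (3.4), equation (3.5) holds almost surely, and both endpoints have the law of the hub. The distance argument used for streams in Section 2.3, applied to each coordinate, shows that this law is supported in $\mathcal C^2$. By uniqueness of expansions, it is invariant for every program. Projection onto the hull preserves discreteness, which gives the claim about discrete solutions.

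Conversely, place the code of a common invariant law at the hub, and propagate it along each cycle with zero slack. By (3.5) it returns with the same law, and all labels have their prescribed frequencies. By (3.2) and (3.3), these couplings have total cost $q$. ∎

**3.5 Tilings as staircases.** Let $\mathcal T$ be deterministic. A *step* is a direction, east or north, together with a color. Each tile is bounded by two paths of two steps: east then north along its south and east sides, and north then east along its west and north sides.

A *flip* exchanges these two pairs of steps and fixes all pairs that bound no tile. By determinism it is a well-defined involution. A pair of steps is *bad* if its directions differ and it bounds no tile.

A *letter* consists of two steps. Let $\Sigma$ be the set of all letters. On $\Sigma^2$, let $g_1$ flip the first and second steps, and let $g_2$ flip the second and third. A *staircase process* is a stationary random sequence of letters $(\omega_n)_{n\in\mathbb Z}$ such that:

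1. its law is invariant under applying $g_1$ or $g_2$ to $(\omega_1,\omega_2)$;
2. almost surely, no two consecutive steps form a bad pair;
3. with positive probability, the two directions in $\omega_1$ differ.

LEMMA 3.2. *A staircase process exists if and only if $\mathcal T$ tiles the plane. In that case its directions can be taken independent and uniform.*

*Proof.* Take a translation-invariant random tiling and an independent path through the origin with independent uniform directions. Record the directions and colors along the path. This sequence is stationary and has no bad pair. Applying $g_1$ or $g_2$ amounts to exchanging two directions of the path, which preserves its law.

Conversely, the support of a staircase process is closed under all flips and contains no bad pair. By Poincaré recurrence, it contains blocks with $a$ east steps and $b$ north steps, where $a$ and $b$ are both arbitrarily large. Flip until all the east steps of the block come first. Then move each north step in turn past all the east steps. Each of these flips places a tile that matches the tiles already placed. This fills an $a\times b$ rectangle, and (T4) applies. ∎

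**3.6 Hiding the frequencies.** We mix a staircase process with a decoy process so that pairs of letters become uniform. A bit $f$ records which process is in use. We split it into three *shares*, $f=s\oplus r\oplus t$, and no register ever holds a color together with all three shares.

Write a letter as $\omega=(\chi,\delta)$, where $\chi$ lists its colors and $\delta$ its directions. A *cell* is a letter together with three bits $s,r,t$. It is read as the four digits $\omega,s,r,t$ and written as the four digits $s,r,\chi,(t,\delta)$. A value leaves the register when it is written, unless we say that a copy is kept. We use six programs.

**Shift.** Read $\omega$; read and write $s$; read and write $r$; write $\chi$; read $t$; write $(t,\delta)$.

**Two checks.** Each check runs Shift on two consecutive cells. The first keeps copies of $s_1$ and $r_1$, and crashes unless $s_2=s_1$ and $r_2=r_1$. The second does the same for $t$. A copy leaves the register when the equal bit of the second cell is written, so the writes remain injective.

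**Three gates.** Enlarge $\Sigma^2$ by a duplicate of each element that contains a bad pair. Let $g_3$ exchange these elements with their duplicates and fix all others. For each $g\in\{g_1,g_2,g_3\}$, the gate program is:

1. Read $\omega_1$; read and write $s_1$; read $r_1$, $t_1$, and $\omega_2$.
2. Apply $g^{r_1\oplus t_1}$ to the two letters, and write $r_1$.
3. Read $s_2$ and apply $g^{s_2}$. Call the result $(\omega'_1,\omega'_2)$.
4. Write $\chi'_1$, $(t_1,\delta'_1)$, and $s_2$; read and write $r_2$; write $\chi'_2$; read $t_2$; write $(t_2,\delta'_2)$.

Each application of $g$ is part of the injection defining the accompanying read or write.

We define the register laws $\rho_t$ by a *reference run* of each program, and let $R_t$ be their supports. In this run, the letters are independent and uniform. Independently of them, all cells carry the same shares, which are uniform given their sum $f$. For the checks, $\Pr[f=1]=\eta:=|\Sigma|^{-2}$. For Shift and the gates, $f=0$. These laws are rational and computable. Note that the gate for $g_3$ crashes if step 3 would produce a duplicate.

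LEMMA 3.3. *The six programs have a common invariant law if and only if $\mathcal T$ tiles the plane. No such law is discrete.*

*Proof.* Let $\nu$ be a common invariant law. Iterating Shift shows that both stacks almost surely consist of well-formed cells. Number the input cells $1,2,\dots$ and the output cells $0,-1,\dots$. Then $\nu$ is the law of a stationary sequence of cells.

The checks force all cells to carry the same shares, and hence the same bit $f$. At one point the first check holds $(\delta_1,s,r,t)$. Its prescribed law shows that, with probability $\eta/2$, we have $f=1$ and the directions in $\omega_1$ differ.

A gate applies $g^f$ to $(\omega_1,\omega_2)$ and shifts by two cells. By stationarity, the law of the letters conditioned on $f=1$ is invariant under $g_1$ and $g_2$. It has no bad pair, because the third gate does not crash. It is thus a staircase process, and Lemma 3.2 gives a tiling.

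If $\nu$ were discrete, it would have an atom with $f=1$ and two different directions in $\omega_1$. Flipping this letter gives another atom. Both atoms would be periodic sequences, yet they would differ in exactly one cell, which is impossible.

Conversely, suppose $\mathcal T$ tiles the plane. Take a staircase process with uniform directions, and let $m$ be the law of $(\omega_1,\omega_2)$. Let $\upsilon$ be the uniform law on $\Sigma^2$. Then
$$m_0=\frac{\upsilon-\eta m}{1-\eta}$$
is a probability law with equal marginals. It is therefore the two-letter law of a stationary Markov chain.

With probability $\eta$, set $f=1$ and use the staircase process. Otherwise set $f=0$ and use this chain. Give all cells the same shares, chosen uniformly subject to having sum $f$. The resulting law is preserved by the action of all six programs. It remains to check the register laws, which also rules out crashes. We use two observations.

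(a) Two consecutive letters and any two shares are jointly uniform, both before and after a gate. Indeed, the letters have law $\upsilon$, and any two shares are uniform and independent of $f$ and the letters.

(b) The direction pair $\delta_1$ is uniform and independent of the three shares. It is uniform given $f=1$ and uniform overall, so it is also uniform given $f=0$.

Both observations also hold in the reference runs. In Shift and the checks, every register value is a function of one letter and at most two shares, with the single exception of $(\delta_1,s,r,t)$, which is covered by (b).

In step 1 of a gate, every register value is a function of $(\omega_1,\omega_2)$ and at most two shares. After step 2, the register is $(g^{s}(\omega'_1,\omega'_2),t)$. This value and each later one is a function of $(\omega'_1,\omega'_2)$ and at most two shares. By (a), all these registers have their prescribed laws. ∎

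The programs have fixed lengths. Lemmas 3.1 and 3.3, with (T2), prove the hardness in Theorem 1.1 for $p=2$. The graph $G_2$ consists of six cycles through one vertex, with a pinned leaf attached to every vertex. Applying the two lemmas to any deterministic tile set that tiles the plane proves Theorem 1.2 for $p=2$.

## 4 Approximating the Optimum

For either value of $p$, round the free measures to a fine grid covering the convex hull of the pinned atoms. This gives a finite linear program that approximates $\mathrm{opt}$ to any prescribed additive error. Hence the statement $\mathrm{opt}>q$ is recursively enumerable, which completes the proof of Theorem 1.1.

It remains to give the algorithm of Theorem 1.3. Like [1], we use exponential grids around the input points. To control the edges between two free vertices, we smooth each measure before rounding it.

**4.1 Candidate support.** Let $N$ be the input length, and assume $\varepsilon<1$. We may assume that $G$ is connected. If it has no two different pinned distributions, a solution of cost zero is immediate. Otherwise, the triangle inequality along a path between two different ones gives $\mathrm{opt}\ge2^{-O(N)}$. Choose a power of two $r_0=\varepsilon2^{-O(N)}$ such that $2r_0\sum_ew_e\le\varepsilon\,\mathrm{opt}$.

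Let $X$ be the set of pinned atoms, and put $r(a)=\mathrm{dist}(a,X)$. For each $x\in X$ and each power of two $t\in[r_0,2\,\mathrm{diam}X]$, take the points of a grid of side $\varepsilon^2t/d$ within distance $4t$ of $x$. Let $Y$ consist of these points and $X$. Then
$$|Y|=O\big(|X|\,\varepsilon^{-2d}(N+\log(1/\varepsilon))\big).$$
Let $\pi(z)$ be a nearest point of $Y$. Whenever $r(z)\le2\,\mathrm{diam}X$, we have $\|\pi(z)-z\|\le\varepsilon^2r(z)+r_0$.

**4.2 Analysis.**

LEMMA 4.1. *For $p=1$, some solution supported in $Y$ has cost at most $(1+(8d+2)\varepsilon)\,\mathrm{opt}$.*

*Proof.* For $a$ in the convex hull of $X$, let $U_a$ be the uniform law on the ball of radius $\varepsilon r(a)$ about $a$. Take $a,b$ in the hull with $r(a)\ge r(b)$ and $r(a)>0$. Translating and scaling one ball onto the other gives
$$W_1(U_a,U_b)\le(1+\varepsilon)\|a-b\|.$$
Both balls contain the ball of radius $\varepsilon r(a)-2\|a-b\|$ about $a$, if this radius is positive. In either case, the measure $|U_a-U_b|$ has total mass at most $4d\|a-b\|/(\varepsilon r(a))$. Also $r(z)\le2r(a)$ on both balls. Testing against $1$-Lipschitz functions gives
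$$W_1(\pi_\#U_a,\pi_\#U_b)\le W_1(U_a,U_b)+\int\|\pi(z)-z\|\,d|U_a-U_b|(z)\le(1+(8d+1)\varepsilon)\|a-b\|+2r_0 .$$
The same bound is trivial when $a,b\in X$.

In an optimal solution inside the hull, replace each point $a$ by a sample from $\pi_\#U_a$. The pinned distributions do not change. Averaging the bound over the optimal couplings, and using the choice of $r_0$, proves the lemma. ∎

The best solution supported in $Y$ is given by a linear program with $O(|E||Y|^2)$ variables. Rounding the distances within a factor $1+\varepsilon$, solving this program, and rescaling $\varepsilon$ proves Theorem 1.3.

## 5 Conclusion

The finite description of Wasserstein barycenters depends on the absence of cycles. With a bounded number of cycles, optimal measures in the plane can encode arbitrary computations, and exact solution becomes impossible. Our arguments leave three questions open.

- Is the problem decidable when the free vertices span a single cycle?
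- Does Theorem 1.1 hold for exponents other than $p=1$ and $p=2$? Both of our constructions use identities specific to the exponent.
- For $p=1$ in fixed dimension, high-precision approximation is PSPACE-hard and takes at most exponential time. What is its exact complexity, and does the hardness extend to $p=2$?

## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric. In *Proc. Symposium on Discrete Algorithms*, 2025.

[2] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *Journal of Machine Learning Research*, 22(44), 2021.

[3] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 4(1), 2022.

[4] E. Anderes, S. Borgwardt, and J. Miller. Discrete Wasserstein barycenters: Optimal transport for discrete data. *Mathematical Methods of Operations Research*, 84, 2016.

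[5] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43, 1990.

[6] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

[7] P. Bernard and B. Buffoni. Optimal mass transportation and Mather theory. *Journal of the European Mathematical Society*, 9, 2007.

[8] A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *Proc. Symposium on Foundations of Computer Science*, 2020.

[9] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 18(3), 2004.

[10] Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13, 1972.

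[11] I. Haasler, A. Ringh, Y. Chen, and J. Karlsson. Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM Journal on Control and Optimization*, 59(4), 2021.

[12] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *Proc. CRYPTO*, 2003.

[13] H. Lavenant. Harmonic mappings valued in the Wasserstein space. *Journal of Functional Analysis*, 277(3), 2019.

[14] V. Lukkarila. The 4-way deterministic tiling problem is undecidable. *Theoretical Computer Science*, 410(16), 2009.

[15] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20), 1990.

[16] M. Pivato. Building a stationary stochastic process from a finite-dimensional marginal. *Canadian Journal of Mathematics*, 53(2), 2001.

[17] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.

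[18] J. Solomon, R. M. Rustamov, L. Guibas, and A. Butscher. Wasserstein propagation for semi-supervised learning. In *Proc. International Conference on Machine Learning*, 2014.

[19] T. Vogt and J. Lellmann. Measure-valued variational models with applications to diffusion-weighted imaging. *Journal of Mathematical Imaging and Vision*, 60, 2018.

[20] B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 41(3), 2016.

[21] Z. Wang and M. Navascués. Two-dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems. *Proceedings of the Royal Society A*, 474, 2018.

[22] A geometric algorithm for free-support Wasserstein barycenters of discrete measures. *arXiv:2612.28705*, 2026.
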